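\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\hX}{\widehat{X}}

\title{Necessary and Sufficient Conditions for the Codifferentiability of the Expectation of Nonsmooth Random Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterise the codifferentiability of the functional $\I(x,y) = \E[f(x, y(\cdot), \cdot)]$, where $y \in L^p$, $1 \le p \le +\infty$, and $f$ is an arbitrary measurable integrand on separable Banach spaces. First we show that the least radius of a normalised quasidifferential of $\I$ is the optimal value of an explicit two-stage problem. When $x$ is absent, this value is the $L^{p'}$ norm of the corresponding pointwise radii. Then we prove that Dolgopolik's theorem on the codifferentiability of $\I$ needs neither continuity nor measurability of the codifferential of $f$. For directionally differentiable integrands on atomless spaces, the remaining growth condition is necessary and sufficient for the codifferentiability of the extension of $\I$ to bounded random $x$. Finally, we derive optimality conditions for nonsmooth two-stage stochastic programs, with multipliers of the best possible integrability.
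\end{abstract}

\section{Introduction}

A two-stage stochastic program can be written as the minimisation of the functional
\[
  \I(x,y) = \E\big[ f(x, y(\cdot), \cdot) \big]
\]
over a deterministic decision $x$ and a random decision $y \in L^p$, subject to pointwise constraints \cite{SDR}. Optimality conditions for such problems rest on rules for differentiating $\I$ when $f$ is nonsmooth.

For convex integrands these rules are classical \cite{IoffeLevin}. Nonconvex subdifferentials of integral functionals were studied in \cite{GinerPenot,MordukhovichPerezAros,Evgeniev}. Expectations of random DC (difference-of-convex) functions with a given decomposition were considered in \cite{NPR}, and lower- and upper-$C^2$ integrands in \cite{Atenas}. Within constructive nonsmooth analysis \cite{DemyanovRubinov}, Lin, Huang, Xia and Li \cite{Lin} computed a quasidifferential of $\I$ for integrands that do not depend on $y$.

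The work closest to ours is due to Dolgopolik \cite[Thrm.~1]{D}. He takes finite dimensional $x$ and $y(\omega)$ and $p > 1$. He assumes that $f$ is codifferentiable everywhere, that its codifferential is measurable in $\omega$ and continuous in $y$, and that $f$ and its codifferential satisfy growth conditions of order $p$. He then proves that $\I$ is codifferentiable, and that a codifferential is obtained by integrating selections. Parallel results for Sobolev spaces appear in \cite{D14,D21}, and \cite{D} asks for a theorem that covers both settings. These results give sufficient conditions only. The obstacle to a converse is that a codifferential of $\I$ consists of two subsets of the dual space that need not have any integral structure.

Our main goal is to obtain conditions that are both necessary and sufficient. Theorem~\ref{th:criterion} does this for $\I$ at a given point, for every $p \in [1,+\infty]$ and every measurable integrand on separable Banach spaces. It also gives the exact least radius $\rho$ of a normalised quasidifferential. Without the first stage variable the result reads
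\[
  \rho\big( \I'(y; \cdot) \big) = \big\| \omega \mapsto \rho(q_\omega) \big\|_{p'},
\]
where $q_\omega$ is a weak directional derivative of the integrand. For linear functions this is the usual duality between $L^p$ and $L^{p'}$.

Theorems~\ref{th:pointwise} and~\ref{th:growth} determine the role of each hypothesis of \cite[Thrm.~1]{D}. Continuity of the codifferential is superfluous, and measurability can always be arranged. For directionally differentiable integrands on atomless spaces, the growth condition is equivalent to the codifferentiability of the extension of $\I$ to bounded random $x$. Corollary~\ref{cor:operator} contains both \cite[Thrm.~1]{D} and the codifferentiability assertion of \cite[Thrm.~2.3]{D21}. We do not study the Hausdorff continuity of codifferentials, which is also proved in \cite{D21}.

In the last part of the paper we derive optimality conditions for two-stage problems, with multipliers in $L^{p'}$. We also show that the essential boundedness of multipliers asserted in \cite[Thrm.~4]{D} fails in general.

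Section~\ref{sect:prelim} contains definitions and a dual description of differences of sublinear functions. The main results are proved in Section~\ref{sect:main}, and the optimality conditions in Section~\ref{sect:twostage}.

\section{Preliminaries}
\label{sect:prelim}

Let $Z$ be a real Banach space. Its norm and the dual norm are both written $|\cdot|$. The \textit{radius} of a set $C \subset Z^*$ is $\sup_{v \in C} |v|$. Let $F$ be a real function defined near $z \in Z$.

\begin{definition}
A \textit{codifferential} of $F$ at $z$ is a pair $[\underline{d}, \overline{d}]$ of nonempty convex weak${}^*$ compact subsets of $\R \times Z^*$ such that the functions
\[
  \Phi(e) = \max_{(a,v) \in \underline{d}} (a + \langle v, e \rangle), \qquad
  \Psi(e) = \min_{(b,w) \in \overline{d}} (b + \langle w, e \rangle)
\]
vanish at zero, and $F(z + \alpha e) - F(z) = \Phi(\alpha e) + \Psi(\alpha e) + o(\alpha)$ as $\alpha \to +0$ for each $e \in Z$.
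\end{definition}

\begin{definition}
A \textit{quasidifferential} of $F$ at $z$ is a pair $[\underline{\partial}, \overline{\partial}]$ of nonempty convex weak${}^*$ compact subsets of $Z^*$ such that the directional derivative exists and
\[
  F'(z; e) = \max_{v \in \underline{\partial}} \langle v, e \rangle + \min_{w \in \overline{\partial}} \langle w, e \rangle
  \quad \forall e \in Z.
\]
\end{definition}

The function $F$ is \textit{codifferentiable} (\textit{quasidifferentiable}) at $z$ if the corresponding pair exists. The two properties are equivalent \cite{DemyanovRubinov}, \cite[Remark~1.7]{D21}. The sections $a = 0$ and $b = 0$ of a codifferential form a quasidifferential, and $[\{0\} \times \underline{\partial}, \{0\} \times \overline{\partial}]$ is a codifferential.

By a quasidifferential of a positively homogeneous (p.h.) function $q \colon Z \to \R$ we mean one at the origin. Passing to $[\underline{\partial} + w, \overline{\partial} - w]$ with $w \in \overline{\partial}$, we can always achieve $0 \in \overline{\partial}$. Define
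\[
  \rho(q) = \inf\big\{ \text{radius of } \underline{\partial} \bigm| [\underline{\partial}, \overline{\partial}]
  \text{ is a quasidifferential of } q, \ 0 \in \overline{\partial} \big\},
\]
with $\inf \emptyset = +\infty$. Thus $\rho(q) < +\infty$ iff $q$ is a difference of continuous sublinear functions.

An \textit{array} in $Z$ is a finite sequence $\xi = (\xi_1, \ldots, \xi_{4^n})$ in $Z$, where $n \ge 0$. Put $|\xi|_p = (4^{-n} \sum_i |\xi_i|^p)^{1/p}$ and $|\xi|_\infty = \max_i |\xi_i|$. For $0 \le k \le 2n$ cut $\xi$ into $2^k$ consecutive blocks of equal length, and let $\xi_{k,j}$ be the arithmetic mean of the $j$th block. Write $\bar\xi = \xi_{0,1}$ and
\[
  \Lambda(q, \xi) = \sum_{k = 0}^{2n} (-1)^k \, 2^{-k} \sum_{j = 1}^{2^k} q(\xi_{k,j}).
\]
Repeating each entry four times changes none of $\bar\xi$, $|\xi|_p$, $\Lambda(q,\xi)$. We call this operation \textit{padding}.

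The next lemma is a quantitative homogeneous variant of the martingale test for DC functions of Kalton, Konyagin and Vesel\'y \cite[Lemma~2.4]{KKV}, and the concatenation argument is theirs. Related ideas are Zalgaller's construction of DC decompositions (see \cite{GK}) and the homogeneous control functions of \cite[Lemma~1.21]{VZ}. We include a proof because we need the exact constant and its independence of $p$.

\begin{lemma} \label{lem:dual}
Let $q \colon Z \to \R$ be p.h.\ and bounded on the unit ball. Then for every $p \in [1, +\infty]$
\[
  \rho(q) = \sup\{ \Lambda(q, \xi) \mid |\xi|_p \le 1 \}.
\]
If $\rho(q) \le K < +\infty$ and
\begin{equation} \label{eq:s}
  s(z) = \inf\{ K |\xi|_\infty - \Lambda(q, \xi) \mid \bar\xi = z \},
\end{equation}
then $s$ and $s + q$ are continuous and sublinear, $s \ge 0$, and $s + q \le K |\cdot|$.
\end{lemma}

\begin{proof}
Denote the supremum by $K_p$. Clearly $0 \le K_\infty \le K_p \le K_1$. Let $q = s_1 - s_2$ with sublinear $s_1 \le R|\cdot|$ and $s_2 \ge 0$. By convexity the numbers $a_k = 2^{-k} \sum_j s_1(\xi_{k,j})$ and $b_k = 2^{-k} \sum_j s_2(\xi_{k,j})$ are nondecreasing in $k$. Hence
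\[
  \sum_{k=0}^{2n} (-1)^k a_k \le a_{2n} \le R |\xi|_1, \qquad \sum_{k=0}^{2n} (-1)^k b_k \ge b_0 \ge 0.
\]
This gives $K_1 \le \rho(q)$. It remains to prove the assertions about $s$ for any finite $K \ge K_\infty$, since the decomposition $q = (s + q) - s$ then gives $\rho(q) \le K_\infty$.

On the closed unit ball put $\tau(z) = K - \sup\{ \Lambda(q,\xi) \mid \bar\xi = z, \ |\xi|_\infty \le 1 \}$. Then $0 \le \tau \le K - q$, where the upper bound comes from the array with one entry. Take arrays $\xi'$, $\xi''$ in the unit ball with means $z'$, $z''$, padded to the same length. Put $z = (z' + z'')/2$ and $m = (\Lambda(q,\xi') + \Lambda(q,\xi''))/2$. The following two concatenations have mean $z$, and
\begin{align*}
  \Lambda\big(q, (\xi', \xi'', \xi', \xi'')\big) &= m, \\
  \Lambda\big(q, (\xi', \xi', \xi'', \xi'')\big) &= m + q(z) - \tfrac12 \big( q(z') + q(z'') \big).
\end{align*}
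The first identity shows that $\tau$ is midpoint convex, and the second shows the same for $\tau + q$. Both functions are bounded, hence convex.

By the homogeneity of $q$,
\[
  s(z) = \inf_{t > 0, \ t \ge |z|} t \, \tau(z/t), \qquad
  s(z) + q(z) = \inf_{t > 0, \ t \ge |z|} t \, (\tau + q)(z/t).
\]
The functions under the infima are jointly convex in $(t,z)$. So $s \ge 0$, and the p.h.\ functions $s$ and $s + q$ are convex. The array with one entry gives $s + q \le K|\cdot|$. Therefore both functions are bounded above on the unit ball, and so they are continuous.
\end{proof}

\begin{corollary} \label{cor:dual}
Let $q$ be p.h. If $|\Lambda(q,\xi)| \le K$ whenever $|\xi|_\infty \le 1$, then $q$ has a quasidifferential whose two sets have radii at most $2K$. If $q$ has a quasidifferential with radii at most $K$, then $\rho(\pm q) \le 2K$ and $|\Lambda(q,\xi)| \le 2K|\xi|_\infty$ for all $\xi$.
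\end{corollary}

\begin{proof}
In the first case $|q| \le K|\cdot|$, and Lemma~\ref{lem:dual} gives $s + q \le K|\cdot|$ and $s \le 2K|\cdot|$. In the second case normalise the pairs $[\underline{\partial}, \overline{\partial}]$ and $[-\overline{\partial}, -\underline{\partial}]$ and apply the lemma to $\pm q$.
\end{proof}

Throughout, $(\Omega, \mathfrak{A}, P)$ is a complete probability space. We use two standard facts.
\begin{itemize}
\item[(F1)] If $M$ is a Polish space and $\Gamma \in \mathcal{B}(M) \otimes \mathfrak{A}$, then the projection of $\Gamma$ onto $\Omega$ is measurable, and $\Gamma$ has a measurable selection on it \cite[Thrms.~III.22, III.23]{CV}. In particular, for jointly measurable $\psi$ the function $\sup_{\mu \in M} \psi(\mu, \cdot)$ is measurable. Any measurable function strictly below this supremum is exceeded by $\psi(\mu(\cdot), \cdot)$ for some measurable $\mu(\cdot)$.

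\item[(F2)] If $\psi_j \in L^1$ and $\E[1_E \psi_j]$ has a finite limit for each $E \in \mathfrak{A}$, then $\{\psi_j\}$ is uniformly integrable and converges weakly in $L^1$ \cite[Thrm.~4.5.6]{Bogachev}.
\end{itemize}
A multifunction whose values are nonempty convex weak${}^*$ compact subsets of the dual of a separable space is called \textit{measurable} if its support function is measurable in $\omega$. Measurability of its selections is understood in the weak${}^*$ sense. In finite dimensions these are the usual notions.

\section{Codifferentiability of the Expectation of Nonsmooth Random Integrands}
\label{sect:main}

Let $U$ and $Y$ be separable Banach spaces, $1 \le p \le +\infty$, and $1/p + 1/p' = 1$. Let $f \colon U \times Y \times \Omega \to \R$ be $\mathcal{B}(U \times Y) \otimes \mathfrak{A}$-measurable, and write $f_\omega = f(\cdot,\cdot,\omega)$. We consider $\I$ on the space $X = U \times L^p(Y)$ with the norm $(|x|^p + \|y\|_p^p)^{1/p}$. For $p = +\infty$ such expressions are read as maxima. We say that $\I$ is \textit{finite} at $(x,y)$ if $f(x, y(\cdot), \cdot) \in L^1$.

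\subsection{A Criterion for Codifferentiability}

Let $\I$ be finite near a point $(x,y) \in X$. For $(u,h) \in X$ and $\alpha > 0$ put
\[
  \Delta_\alpha(u,h)(\omega) = \frac{1}{\alpha} \Big( f_\omega\big(x + \alpha u, y(\omega) + \alpha h(\omega)\big) - f_\omega\big(x, y(\omega)\big) \Big).
\]

\begin{definition}
A function $q \colon U \times Y \times \Omega \to \R$ is a \textit{weak derivative} of $f$ at $(x,y)$ if $q(u, \cdot, \cdot)$ is a Carath\'eodory function for each $u \in U$, and for each $(u,h) \in X$
\[
  \Delta_\alpha(u,h) - \Delta_\alpha(u,0) + \E[\Delta_\alpha(u,0)] \to q(u, h(\cdot), \cdot)
  \quad \text{weakly in } L^1 \text{ as } \alpha \to +0.
\]
\end{definition}

The correction terms remove any part of $f$ that does not depend on $y$ and has zero mean, since such a part does not affect $\I$. Write $q_\omega = q(\cdot,\cdot,\omega)$. For an array $\mathbf{u}$ in $U$ and $r \ge 0$ define
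\[
  W(\mathbf{u}, r, \omega) = \sup\big\{ \Lambda\big(q_\omega, (\mathbf{u}, \eta)\big) \bigm| |\eta|_p \le r \big\},
\]
where $\eta$ runs over the arrays in $Y$ of the same length as $\mathbf{u}$. Put
\begin{equation} \label{eq:V}
  V(q) = \sup\Big\{ \E\big[ W(\mathbf{u}, r(\cdot), \cdot) \big] \Bigm|
  0 \le r \in L^p, \ \big( |\mathbf{u}|_p^p + \|r\|_p^p \big)^{1/p} \le 1 \Big\}.
\end{equation}
This is itself a two-stage problem: the array $\mathbf{u}$ is chosen before $\omega$ is known, and $\eta$ afterwards.

\begin{theorem} \label{th:criterion}
Let $\I$ be finite near $(x,y) \in X$.
\begin{enumerate}
\item The functional $\I$ is codifferentiable at $(x,y)$ iff $f$ has a weak derivative $q$ at this point and both $V(q)$ and $V(-q)$ are finite. In this case
\[
  \I'(x,y; u,h) = \E[q(u, h(\cdot), \cdot)], \qquad \rho\big( \pm \I'(x,y;\cdot) \big) = V(\pm q).
\]

\item Let $U = \{0\}$. Then $\I$ is codifferentiable at $y$ iff $f$ has a weak derivative $q$ at $y$ such that $q_\omega$ is a difference of continuous sublinear functions for a.e.\ $\omega$, and both functions $\omega \mapsto \rho(\pm q_\omega)$ belong to $L^{p'}$. In this case
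\[
  \rho\big( \pm \I'(y;\cdot) \big) = \big\| \omega \mapsto \rho(\pm q_\omega) \big\|_{p'}.
\]
\end{enumerate}
\end{theorem}

Suppose that $f_\omega$ has an ordinary directional derivative $f'_\omega$ at $(x, y(\omega))$, continuous in $h$, and that the difference quotients are dominated. Then
$q(u,h,\omega) = f'_\omega(u,h) - f'_\omega(u,0) + \E[f'_\omega(u,0)]$, and $V(\pm q)$ can be computed with $f'_\omega$ in place of $q_\omega$. The theorem does not require $f'_\omega$ to exist.

The proof rests on two lemmas. The first is in the spirit of representation theorems for additive functionals \cite{Hiai}.

\begin{lemma} \label{lem:weak}
If $Q = \I'(x,y;\cdot)$ exists and is Lipschitz continuous on $X$, then $f$ has a weak derivative at $(x,y)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $Q$, and fix $u \in U$. For $h \in L^p(Y)$ and $E \in \mathfrak{A}$ we have
\[
  \E\big[ 1_E (\Delta_\alpha(u,h) - \Delta_\alpha(u,0)) \big]
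  = \E[\Delta_\alpha(u, 1_E h)] - \E[\Delta_\alpha(u,0)] \to Q(u, 1_E h) - Q(u,0).
\]
By (F2), $\Delta_\alpha(u,h) - \Delta_\alpha(u,0)$ converges weakly to the function $Th \in L^1$ determined by $\E[1_E Th] = Q(u, 1_E h) - Q(u,0)$. Consequently
\begin{equation} \label{eq:T}
  Th = Th' \text{ a.s.\ on } \{h = h'\}, \qquad \|Th - Th'\|_1 \le 2L \|h - h'\|_p.
\end{equation}
Let $Y_0$ be a countable dense $\mathbb{Q}$-linear subspace of $Y$. Fix a representative of $Ta$ for each constant $a \in Y_0$. Enumerate the pairs $(a_j, b_j)$ of distinct points of $Y_0$, and put
\[
  \gamma_J = \max_{j \le J} \frac{|Ta_j - Tb_j|}{|a_j - b_j|}, \qquad \varepsilon = \min_{j \le J} |a_j - b_j|.
\]
Cut each segment $[a_j, b_j]$, $j \le J$, into equal pieces with length in $[\varepsilon/2, \varepsilon]$. Their endpoints lie in $Y_0$. By the triangle inequality, for each $\omega$ the difference quotient of $T$ over at least one piece is not less than $\gamma_J(\omega)$. Let $[h(\omega), h'(\omega)]$ be the first such piece. Then $h$ and $h'$ are simple functions, and \eqref{eq:T} yields
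\[
  \tfrac{\varepsilon}{2} \, \E[\gamma_J] \le \|Th - Th'\|_1 \le 2L\varepsilon.
\]
Hence $\E[\sup_J \gamma_J] \le 4L$. So for a.e.\ $\omega$ the function $a \mapsto (Ta)(\omega)$ is Lipschitz on $Y_0$. Its continuous extension $\tilde q$ is a Carath\'eodory function on $Y \times \Omega$.

Every $h \in L^p(Y)$ is a uniform limit of measurable $Y_0$-valued functions $h_j$. By \eqref{eq:T}, $\tilde q(h_j(\cdot), \cdot) = Th_j \to Th$ in $L^1$, whence $Th = \tilde q(h(\cdot), \cdot)$. It remains to put $q(u,\cdot,\cdot) = \tilde q + Q(u,0)$.
\end{proof}

\begin{lemma} \label{lem:interchange}
Let $q$ be a weak derivative of $f$ at $(x,y)$. Then $Q = \I'(x,y;\cdot)$ exists and $Q(u,h) = \E[q(u,h(\cdot),\cdot)]$. The expectations in \eqref{eq:V} are well defined in $(-\infty,+\infty]$, and
\[
  V(\pm q) = \sup\{ \Lambda(\pm Q, \Xi) \mid \Xi \text{ is an array in } X, \ |\Xi|_p \le 1 \}.
\]
\end{lemma}

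\begin{proof}
The formula for $Q$ follows by taking expectations in the definition of $q$. For the rest it suffices to consider the sign $+$. An array in $X$ is a pair $\Xi = (\mathbf{u}, H)$, where $H(\omega)$ is a random array in $Y$. With $r(\omega) = |H(\omega)|_p$ we have
\begin{equation} \label{eq:Fubini}
  |\Xi|_p = \big( |\mathbf{u}|_p^p + \|r\|_p^p \big)^{1/p}, \qquad
  \Lambda(Q, \Xi) = \E\big[ \Lambda\big(q_\omega, (\mathbf{u}, H(\omega))\big) \big].
\end{equation}
Let $(\mathbf{u}, r)$ be feasible in \eqref{eq:V}, and let $\{\eta^j\}$ be dense in the set of arrays of the same length as $\mathbf{u}$ with $|\eta|_p \le 1$. Since $q$ is continuous in $h$,
\[
  W(\mathbf{u}, r(\omega), \omega) = \sup_j \psi_j(\omega), \qquad
  \psi_j(\omega) = \Lambda\big(q_\omega, (\mathbf{u}, r(\omega)\eta^j)\big).
\]
Each $\psi_j$ is integrable, so the expectation of $W$ is well defined. Let $j(\omega)$ be the first index at which $\max_{j \le J} \psi_j(\omega)$ is attained, and put $H(\omega) = r(\omega) \eta^{j(\omega)}$. Then $|\Xi|_p \le 1$ and $\Lambda(Q,\Xi) = \E[\max_{j \le J} \psi_j]$. Monotone convergence gives $V(q) \le \sup \Lambda(Q,\Xi)$. The reverse inequality follows from \eqref{eq:Fubini}, because $\Lambda(q_\omega, (\mathbf{u}, H(\omega))) \le W(\mathbf{u}, |H(\omega)|_p, \omega)$.
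\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
1. Let $\I$ be codifferentiable at $(x,y)$. Then $Q$ is a difference of continuous sublinear functions, hence Lipschitz. Lemma~\ref{lem:weak} provides $q$, and Lemmas~\ref{lem:dual} and~\ref{lem:interchange} give $V(\pm q) = \rho(\pm Q) < +\infty$.

Conversely, let $V(\pm q)$ be finite. By Lemma~\ref{lem:interchange}, $|\Lambda(Q,\Xi)|$ is bounded for $|\Xi|_\infty \le 1$. The function $Q$ is p.h., so it has a quasidifferential by Corollary~\ref{cor:dual}.

2. Let $q$ be a weak derivative. From $\Delta_\alpha(th) = t \Delta_{t\alpha}(h)$ we get $q(th,\cdot) = t q(h,\cdot)$ a.s.\ for each $t > 0$ and $h \in Y$. By separability and continuity, $q_\omega$ is p.h.\ for a.e.\ $\omega$. Hence for arrays of length $4^n$ we have $W = r K_n(\omega)$, where
\[
  K_n(\omega) = \sup\{ \Lambda(q_\omega, \eta) \mid \eta \in Y^{4^n}, \ |\eta|_p \le 1 \} \ge 0.
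\]
By padding, $K_n$ increases to a function $K^+$. The converse of H\"older's inequality gives $V(q) = \sup_n \|K_n\|_{p'} = \|K^+\|_{p'}$. In the same way $V(-q) = \|K^-\|_{p'}$, where $K^-$ is built from $-q$. By Corollary~\ref{cor:dual} and Lemma~\ref{lem:dual}, $K^+(\omega)$ and $K^-(\omega)$ are both finite iff $q_\omega$ has a quasidifferential, and then $K^\pm(\omega) = \rho(\pm q_\omega)$. Now apply part~1.
\end{proof}

When the criterion holds, formula \eqref{eq:s} for $Q$ with $K = V(q)$ yields a quasidifferential of $\I$ at which the least radius is attained.

\subsection{Pointwise Conditions and Formulae for Codifferentials}

Let $\hX = L^\infty(U) \times L^p(Y)$, equipped with the maximum of the two norms, and put
\[
  \hI(x,y) = \E\big[ f(x(\cdot), y(\cdot), \cdot) \big], \quad (x,y) \in \hX.
\]
Thus $\I$ is the restriction of $\hI$ to constant $x$. The quotients $\Delta_\alpha(e)$, $e \in \hX$, are defined as before.

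A multifunction $D \colon \Omega \rightrightarrows \R \times U^* \times Y^*$ is called \textit{$p$-bounded} if there are $\beta \in L^1$ and $\gamma \in L^{p'}$ such that, for a.e.\ $\omega$,
\[
  \max\{ |a|, |v_x| \} \le \beta(\omega), \quad |v_y| \le \gamma(\omega) \qquad \forall (a, v_x, v_y) \in D(\omega).
\]
We use the same term when the component $a$ is absent. For such $D$ let $\E[D] \subset \R \times \hX^*$ be the set of all pairs $(\E[a], z^*)$ with
\[
  \langle z^*, (u,h) \rangle = \E\big[ \langle v_x, u \rangle + \langle v_y, h \rangle \big],
\]
where $(a, v_x, v_y)$ is a measurable selection of $D$.

\begin{theorem} \label{th:pointwise}
Let $\hI$ be finite near $z \in \hX$, and let $f_\omega$ be directionally differentiable at $z(\omega)$ for a.e.\ $\omega$. Then $\hI$ is codifferentiable at $z$ iff the following two conditions hold:
\begin{itemize}
\item[(a)] for each $e \in \hX$ the quotients $\Delta_\alpha(e)$ converge in $L^1$ as $\alpha \to +0$;

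\item[(b)] for a.e.\ $\omega$ the function $f_\omega$ has a codifferential $[\underline{d}(\omega), \overline{d}(\omega)]$ at $z(\omega)$, such that $\underline{d}$ and $\overline{d}$ are $p$-bounded (but not necessarily measurable).
\end{itemize}
In this case $\underline{d}$ and $\overline{d}$ can be chosen measurable. For every measurable $p$-bounded choice, the pair $[\E[\underline{d}], \E[\overline{d}]]$ is a codifferential of $\hI$ at $z$.
\end{theorem}

We need a form of the classical theorem on subgradients of sublinear integral functionals \cite{Strassen,IoffeLevin}.

\begin{lemma} \label{lem:selections}
Let $D$ be measurable and $p$-bounded, with support function $\sigma$. Then $\E[D]$ is the set of all linear functionals on $\R \times \hX$ majorised by $\mathcal{S}(t,e) = \E[\sigma(t, e(\cdot), \cdot)]$. In particular, $\E[D]$ is nonempty, convex and weak${}^*$ compact, and its support function is $\mathcal{S}$.
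\end{lemma}

\begin{proof}
The same formula defines $\mathcal{S}$ for random $t \in L^\infty$. This functional is sublinear, and its absolute value is at most the continuous seminorm $\nu(t,u,h) = \E[\beta(|t| + |u|) + \gamma |h|]$. Elements of $\E[D]$ are clearly majorised by $\mathcal{S}$.

Conversely, let $l \le \mathcal{S}$ be linear. By the Hahn--Banach theorem it extends to $L^\infty \times \hX$ with $l \le \mathcal{S}$, and so $|l| \le \nu$. For $c \in \R \times U \times Y$ the set function $E \mapsto l(1_E c)$ is therefore a measure with a density $v_c \le \sigma(c, \cdot)$.

Let $c$ range over a countable dense $\mathbb{Q}$-linear subspace. For a.e.\ $\omega$ the map $c \mapsto v_c(\omega)$ is $\mathbb{Q}$-linear and majorised by $\sigma(\cdot,\omega)$, so it extends to an element $v(\omega) \in D(\omega)$. The selection $v$ is measurable, and $l(\zeta) = \E[\langle v, \zeta \rangle]$ for simple $\zeta$. Both sides are $\nu$-continuous, and simple functions are $\nu$-dense by dominated convergence. Hence the equality holds for all $\zeta$.
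\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pointwise}]
Denote by $f'_\omega$ the directional derivative of $f_\omega$ at $z(\omega)$. As a limit of difference quotients, it is jointly measurable in $\omega$ and the direction.

\textbf{Measurable choice.} Let (b) hold, and take the bounds $\beta, \gamma \ge 1$. Equip $U \times Y$ with the norm $|u| + |h|$, and put $\tilde q_\omega(u,h) = f'_\omega(u/\beta(\omega), h/\gamma(\omega))$. This is a Carath\'eodory function, and $\tilde q_\omega$ has a quasidifferential with radii at most $1$. So $\rho(\tilde q_\omega) \le 2$.

Define $s_\omega$ by \eqref{eq:s} for $\tilde q_\omega$ and $K = 2$. The infimum can be restricted to a countable dense set of arrays, so $s_\omega(u,h)$ is measurable in $\omega$. The sublinear functions $s_\omega + \tilde q_\omega$ and $s_\omega$ are at most $4|\cdot|$. Undoing the scaling, we obtain a measurable quasidifferential of $f_\omega$ at $z(\omega)$ with the bounds $4\beta$ and $4\gamma$, and hence a measurable $p$-bounded codifferential.

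\textbf{Sufficiency.} Let (a) hold. Let $\underline{d}$, $\overline{d}$ be measurable and $p$-bounded, with associated functions $\Phi_\omega$, $\Psi_\omega$. For $e = (u,h) \in \hX$ the functions
\[
  \alpha^{-1} \big( \Phi_\omega(\alpha e(\omega)) + \Psi_\omega(\alpha e(\omega)) \big)
\]
converge a.s.\ to $f'_\omega(e(\omega))$. They are dominated by $2(\beta|u| + \gamma|h|) \in L^1$, because $\Phi_\omega(0) = \Psi_\omega(0) = 0$. Together with (a) this gives
\[
  \hI(z + \alpha e) - \hI(z) = \E[\Phi_\omega(\alpha e(\omega))] + \E[\Psi_\omega(\alpha e(\omega))] + o(\alpha).
\]
Apply Lemma~\ref{lem:selections} with $t = 1$ to $\underline{d}$ and $-\overline{d}$. It shows that the two expectations are the functions $\Phi$ and $\Psi$ associated with the convex weak${}^*$ compact sets $\E[\underline{d}]$ and $\E[\overline{d}]$. Both vanish at zero, so these sets form a codifferential.

\textbf{Necessity.} Let $\hI$ be codifferentiable at $z$, and put $Q = \hI'(z;\cdot)$. For every $E \in \mathfrak{A}$ we have $\E[1_E \Delta_\alpha(e)] \to Q(1_E e)$. By (F2) the quotients are uniformly integrable along any sequence $\alpha_j \to +0$. They also converge a.s. Vitali's theorem gives (a) and $Q(e) = \E[f'_\omega(e(\omega))]$.

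To prove (b) we may assume $p < +\infty$: the case $p = +\infty$ reduces to this one on replacing $(U, Y)$ with $(U \times Y, \{0\})$. By Corollary~\ref{cor:dual} there is $K$ such that $|\Lambda(Q,\Xi)| \le K |\Xi|_\infty$ for all arrays $\Xi$ in $\hX$. Let $M$ be the Polish space of arrays $\xi = (\mathbf{u}, \eta)$ in $U \times Y$, of all lengths, with $|\mathbf{u}|_\infty \le 1$. Put
\[
  \psi(\xi, \omega) = |\Lambda(f'_\omega, \xi)| - 2K |\eta|_\infty^p, \qquad
  \beta(\omega) = \sup_{\xi \in M} \psi(\xi,\omega) \ge 0.
\]
Let $\xi(\cdot)$ be a measurable map into $M$ whose length and $r = |\eta(\cdot)|_\infty$ are bounded. Pad its values to a common length. Replace them with the zero array either on the set where $\Lambda(f'_\omega, \xi(\omega)) < 0$ or on its complement. This produces two arrays $\Xi$ in $\hX$, each with $|\Xi|_\infty \le \max\{1, \|r\|_p\} \le 1 + \E[r^p]$. Adding the two bounds for $|\Lambda(Q,\Xi)|$, we obtain
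\[
  \E[\psi(\xi(\cdot), \cdot)] \le 2K.
\]
By (F1), for each $j$ there is a measurable $\xi(\cdot)$ with $\psi(\xi(\cdot),\cdot) > \min\{\beta, j\} - 1$. Replace it with the zero array wherever its length or $r$ exceeds $i$, and apply the last inequality. Letting $i \to \infty$ and then $j \to \infty$ gives $\E[\beta] \le 2K + 1$.

Thus $\beta \in L^1$, and with $C = 2K$
\begin{equation} \label{eq:arraybound}
  |\Lambda(f'_\omega, (\mathbf{u}, \eta))| \le \beta(\omega) + C r^p
  \quad \text{whenever } |\mathbf{u}|_\infty \le 1, \ |\eta|_\infty \le r.
\end{equation}
If $r^p \ge 1 + \beta(\omega)$, apply Corollary~\ref{cor:dual} with the norm $\max\{|u|, |h|/r\}$. It gives a quasidifferential of $f'_\omega$ all of whose elements satisfy
\begin{equation} \label{eq:radiusbound}
  |v_x| + r |v_y| \le 2(1 + C) r^p.
\end{equation}
For $r = (1 + \beta)^{1/p}$ we have $r^p \in L^1$ and $r^{p-1} \in L^{p'}$, which proves (b).
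\end{proof}

We now pass from a single point to the whole space.

\vspace{3mm}

\noindent\textbf{Assumption~1.} One has $f(0,0,\cdot) \in L^1$, and for each $N > 0$ there are $C_N \ge 0$, $\beta_N \in L^1$ and $\gamma_N \in L^{p'}$ with the following property. For a.e.\ $\omega$, at every point $(x,y)$ with $|x| \le N$ the function $f_\omega$ has a quasidifferential all of whose elements satisfy
\[
  |v_x| \le \beta_N(\omega) + C_N |y|^p, \qquad |v_y| \le \gamma_N(\omega) + C_N |y|^{p-1}.
\]
For $p = +\infty$ the terms with $C_N$ are omitted, and the condition is imposed only for $\max\{|x|, |y|\} \le N$.

\vspace{3mm}

Nothing is assumed about how these quasidifferentials depend on $(x,y,\omega)$.

\begin{theorem} \label{th:growth}
Under Assumption~1 the functional $\hI$ is finite and codifferentiable on $\hX$, and conditions (a) and (b) hold at every point. Conversely, let $P$ be atomless, and for a.e.\ $\omega$ let $f_\omega$ be directionally differentiable on $U \times Y$. If $\hI$ is finite and codifferentiable on $\hX$, then Assumption~1 holds.
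\end{theorem}

\begin{proof}
Let Assumption~1 hold. A function that is directionally differentiable everywhere is continuous on lines, so the mean value inequality applies to $f_\omega$. Hence for any $N > 0$ and $0 \le R \in L^p$ there are $b \in L^1$ and $L \in L^{p'}$ such that, for a.e.\ $\omega$,
\begin{equation} \label{eq:Lip}
  |f_\omega(x_1,y_1) - f_\omega(x_2,y_2)| \le b(\omega) |x_1 - x_2| + L(\omega) |y_1 - y_2|
\end{equation}
whenever $|x_i| \le N$ and $|y_i| \le R(\omega)$. For $p < +\infty$ take $b = 2(\beta_N + C_N R^p)$ and $L = 2(\gamma_N + C_N R^{p-1})$. For $p = +\infty$ use the assumption with $\max\{N, \|R\|_\infty\}$. By \eqref{eq:Lip}, $\hI$ is finite and the difference quotients are dominated, which gives (a). Condition (b) is immediate, and Theorem~\ref{th:pointwise} applies.

For the converse we adapt the argument behind Krasnosel'skii's growth theorem for superposition operators \cite{Krasnoselskii}. As before, let $p < +\infty$. Fix $N$. Let $M$ be the Polish space of all $\mu = (x, y, \mathbf{u}, \eta)$, where $|x| \le N$, $y \in Y$, and $(\mathbf{u},\eta)$ is an array with $|\mathbf{u}|_\infty \le 1$. Put
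\[
  r(\mu) = \max\{ |y|, |\eta|_\infty \}, \qquad
  \kappa(\mu, \omega) = \big| \Lambda\big( f'_\omega(x,y;\cdot), (\mathbf{u}, \eta) \big) \big|.
\]
The function $\kappa$ is finite and jointly measurable, and both $\kappa$ and $r$ vanish at $\mu = 0$. Let $\mu(\cdot)$ be measurable with $r(\mu(\cdot)) \in L^p$. By Theorem~\ref{th:pointwise}, condition (b) holds at $(x(\cdot), y(\cdot))$. Corollary~\ref{cor:dual} then gives
\begin{equation} \label{eq:kappa}
  \kappa(\mu(\cdot), \cdot) \le 2\big( \beta + \gamma (1 + r(\mu(\cdot))) \big) \in L^1.
\end{equation}
On an atomless space, a measurable $[0,+\infty]$-valued function with infinite expectation majorises a finite nonnegative function with infinite expectation. Therefore (F1) and \eqref{eq:kappa} imply that
\begin{equation} \label{eq:kappaw}
  \kappa_w(\omega) := \sup\{ \kappa(\mu,\omega) \mid r(\mu) \le w(\omega) \}
  \quad \text{is integrable whenever } 0 \le w \in L^p.
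\end{equation}
Put $\beta_j = \sup_\mu (\kappa(\mu,\cdot) - 2^j r(\mu)^p) \ge 0$, and suppose that $\E[\beta_j] = +\infty$ for all $j$. The same reasoning gives measurable $\mu_j(\cdot)$ such that $\kappa(\mu_j,\cdot) - 2^j r(\mu_j)^p$ is nonnegative and not integrable. (Put $\mu_j = 0$ wherever it would be negative.) Since $P$ is atomless, there are sets $E_j$ with $\E[1_{E_j} \kappa(\mu_j, \cdot)] = j$. Then $\E[1_{E_j} r(\mu_j)^p] \le j 2^{-j}$, so $w = \sup_j 1_{E_j} r(\mu_j)$ belongs to $L^p$. But $\E[\kappa_w] \ge j$ for all $j$, contrary to \eqref{eq:kappaw}.

Hence $\kappa \le \beta + C r^p$ for some $\beta \in L^1$ and $C \ge 0$. This means that \eqref{eq:arraybound} holds at every point $(x,y)$ with $|x| \le N$, for all $r \ge |y|$. Taking $r = \max\{ |y|, (1 + \beta(\omega))^{1/p} \}$ in \eqref{eq:radiusbound} gives Assumption~1.
\end{proof}

For $U = \{0\}$ we have $\hI = \I$. In general, the converse can be applied to $f(x,\cdot,\cdot)$ for each fixed $x$. So under its hypotheses on $P$ and $f$, the growth condition on quasidifferentials with respect to $y$ is necessary for the codifferentiability of $\I$ itself on $X$.

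\begin{corollary} \label{cor:operator}
Let $T$ be a bounded linear operator from a Banach space $\mathcal{X}$ into $\hX$, and let $e \in \mathcal{X}$. Suppose that $\hI$ is finite near $Te$ and that (a) and (b) hold at $Te$, as is the case under Assumption~1. Then $\hI \circ T$ is codifferentiable at $e$. For any measurable $p$-bounded $\underline{d}$, $\overline{d}$ as in (b), the images of $\E[\underline{d}]$ and $\E[\overline{d}]$ under the map $(a, z^*) \mapsto (a, T^* z^*)$ form its codifferential.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:pointwise} and use the linearity and weak${}^*$ continuity of $T^*$.
\end{proof}

\begin{remark}
(i)~The hypotheses of \cite[Thrm.~1]{D} imply Assumption~1, and the codifferentials given there are measurable and $p$-bounded along every $(x,y) \in X$. They also make $f_\omega$ locally Lipschitz, so that $f$ is jointly measurable. Completing $\mathfrak{A}$ affects neither $\I$ nor the integrals of selections. Hence that theorem, with its formulae, is the case of Corollary~\ref{cor:operator} in which $T$ is the inclusion $X \to \hX$.

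\noindent(ii)~Taking $U = \{0\}$ and $Te = (e, \nabla e)$ on a Sobolev space gives the codifferentiability assertion and the formulae of \cite[Thrm.~2.3]{D21}. To pass from Lebesgue measure to a probability measure with density $w > 0$, replace $f(y,\omega)$ with $w^{-1} f(w^{1/p} y, \omega)$ and $T$ with $w^{-1/p} T$. This preserves the growth conditions.
\end{remark}

\subsection{Examples}

The first example shows that a uniform Lipschitz condition cannot replace the integrability of the radii, even for DC integrands.

\begin{example}
Let $U = \{0\}$, $Y = \R^2$, and let $k$ be a random positive integer. In polar coordinates put $f_\omega(y) = |y| \cos(k\theta)/k$ with $k = k(\omega)$. This function is p.h.\ and $1$-Lipschitz, and it is its own weak derivative at $y = 0$.

Recall that $|y|\psi(\theta)$ is sublinear iff $\psi + \psi''$ is a nonnegative measure. Hence $k|\cdot| \pm f_\omega$ are sublinear, and $\rho(\pm f_\omega) \le k + 1$. Conversely, suppose that $\pm f_\omega = s_1 - s_2$ with $s_1$, $s_2$ sublinear and $s_1 = |y|\psi(\theta) \le R|y|$. The measure $\psi + \psi''$ has mass at most $2\pi R$. It majorises the positive part of $\pm(1/k - k)\cos k\theta$, whose integral is $2(k - 1/k)$. So $\rho(\pm f_\omega) \ge (k - 1/k)/\pi$. By Theorem~\ref{th:criterion}, $\I$ is codifferentiable at zero iff $k \in L^{p'}$.
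\end{example}

The second example shows that weak derivatives are needed in Theorem~\ref{th:criterion}, and that directional differentiability cannot be omitted from the converse statements of Theorems~\ref{th:pointwise} and~\ref{th:growth}.

\begin{example}
Let $\Omega = (0,1)$ with Lebesgue measure, $U = \{0\}$, $Y = \R$, and $f_\omega(y) = y \sin(\omega \ln |y|)$, $f_\omega(0) = 0$. These functions are uniformly Lipschitz, and none of them is directionally differentiable at zero. On the set $\{y = 0\}$ we have $\Delta_\alpha(h) = h \sin(\omega \ln \alpha + \omega \ln|h|)$, which tends to zero weakly by the Riemann--Lebesgue lemma. On $\{y \ne 0\}$ dominated convergence applies. So $\I$ is G\^ateaux differentiable everywhere.
\end{example}

The last example explains why the first part of Theorem~\ref{th:criterion} is not pointwise. In the presence of $x$, codifferentiability of the integrand is not necessary, even after an arbitrary function of $(x,\omega)$ is added to it.

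\begin{example} \label{ex:firststage}
Let $\Omega$ be the unit disc in $\R^2$ with the uniform distribution, $x = (t,w) \in \R \times \R^2$, and $Y = \R$. Put $\psi(r) = r \sin \ln r$, $\psi(0) = 0$. Take $\chi \in C_c^\infty(\R^2 \times \R)$ with $\chi(w,y) = y$ for $|w| \le 2$, $|y| \le 1$. Define
\[
  g_\omega(w,y) = \chi(w,y) \, \psi(|w - \omega|), \qquad
  f_\omega(t,w,y) = \begin{cases} t \, g_\omega(w/t, y/t), & t > 0, \\ 0, & t \le 0. \end{cases}
\]
The functions $f_\omega$ are p.h.\ and uniformly Lipschitz. Suppose that $f_\omega + c$ is codifferentiable at the origin for some function $c = c(x)$. Then $w \mapsto f_\omega(1,w,1) - f_\omega(1,w,0)$ is DC. But it equals $\psi(|w - \omega|)$ near $w = \omega$, and so it is not directionally differentiable there. Thus no such $c$ exists for any $\omega$.

Nevertheless $\I$ is codifferentiable at the origin, for every $p$. To see this, define $f^\varepsilon_\omega$ and $\I^\varepsilon$ by replacing $|w - \omega|$ with $(|w - \omega|^2 + \varepsilon^2)^{1/2}$, where $0 < \varepsilon < 1$. On bounded sets the modified factor $\psi$ and its gradient are bounded, and its Hessian is $O(|w - \omega|^{-1})$, uniformly in $\varepsilon$. The function $f^\varepsilon_\omega$ is smooth away from the origin.

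Along a line with direction $(\dot t, \dot w, \dot y)$, the second derivative of any function $t\,g(w/t, y/t)$, $t > 0$, is $t^{-1}$ times the Hessian form of $g$ at the vector $(\dot w - \dot t w/t, \, \dot y - \dot t y/t)$. The Euclidean norms $|(x,y)|$ and $|x|$ have this form. The corresponding functions $g$ are strongly convex on bounded sets, in $(w,y)$ and in $w$ respectively. Since $\chi$ has compact support, there is $C$, independent of $\varepsilon$ and $\omega$, such that for $t > 0$
\[
  \big| (f^\varepsilon_\omega)'' \big| \le C \, |(x,y)|'' + C \, |w/t - \omega|^{-1} \, |x|''.
\]
For $t \le 0$ and $x \ne 0$ the left-hand side vanishes. Put $\mathcal{S}(x,y) = |x| + \E[|(x, y(\cdot))|]$, and note that $\E[|w/t - \omega|^{-1}] \le 2$. Differentiating under the expectation, we see that $\I^\varepsilon + 2C\mathcal{S}$ is convex on every segment in $\R^3 \times L^\infty$ along which $x \ne 0$. Every segment in $X$ is a limit of such segments, so by continuity this functional is convex on $X$. Letting $\varepsilon \to 0$ shows that $\I = (\I + 2C\mathcal{S}) - 2C\mathcal{S}$ is a difference of continuous sublinear functionals.
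\end{example}

\section{Optimality Conditions for Two-Stage Stochastic Programming}
\label{sect:twostage}

Let $A \subset U$ be convex, and let $g_i \colon U \times Y \times \Omega \to \R$, $i \in I = \{1, \ldots, \ell\}$, be jointly measurable. Put $G(x,\omega) = \{ y \in Y \mid g_i(x,y,\omega) \le 0, \ i \in I \}$, and consider the problem
\[
  \min_{(x,y) \in X} \I(x,y) \quad \text{subject to} \quad x \in A, \quad y(\omega) \in G(x,\omega) \text{ a.s.}
  \eqno{(\mathcal{P})}
\]
As in \cite{D}, we penalise the constraints and fix selections of the superdifferentials. Our penalty parameter, however, is a random variable in $L^{p'}$.

\begin{theorem} \label{th:KKT}
Let $1 \le p \le +\infty$, let $f$ satisfy Assumption~1, and let $(x_*, y_*)$ be a locally optimal solution of $(\mathcal{P})$. Suppose that there are $\kappa, \delta > 0$ and $0 \le r \in L^p$ such that for a.e.\ $\omega$:
\begin{enumerate}
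\item each $g_i(\cdot,\cdot,\omega)$ has a quasidifferential $[\underline{\partial}_i(\omega), \overline{\partial}_i(\omega)]$ at $(x_*, y_*(\omega))$, measurable in $\omega$, whose elements satisfy $|v_x| \le r(\omega)$;

\item if $x \in A$, $|x - x_*| \le \delta$ and $|y - y_*(\omega)| \le \delta$, then
\[
  \max_{i \in I} g_i(x, y_*(\omega), \omega) \le r(\omega) |x - x_*|, \quad
  \dist(y, G(x,\omega)) \le \kappa \max_{i \in I} \{ 0, g_i(x,y,\omega) \}.
\]
\end{enumerate}
Let $[\underline{\partial}_0, \overline{\partial}_0]$ be a measurable $p$-bounded quasidifferential of $f$ along $(x_*, y_*(\cdot))$; one exists by Theorems~\ref{th:pointwise} and~\ref{th:growth}. Then for any measurable selections $w_i$ of $\overline{\partial}_i$, $0 \le i \le \ell$, there are nonnegative $\lambda_i \in L^{p'}$, $i \in I$, and a measurable $\zeta \colon \Omega \to U^*$ with $|\zeta| \in L^1$, such that $\E[\langle \zeta, x - x_* \rangle] \ge 0$ for all $x \in A$, and almost surely
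\[
  \lambda_i \, g_i(x_*, y_*(\cdot), \cdot) = 0, \qquad
  (\zeta, 0) \in \underline{\partial}_0 + w_0 + \sum_{i \in I} \lambda_i \big( \underline{\partial}_i + w_i \big).
\]
\end{theorem}

\begin{proof}
Let $L \in L^{p'}$ be given by \eqref{eq:Lip} for $N = |x_*| + 1$ and $R = |y_*| + r + 1$. Fix $u \in A - x_*$ and $h \in L^\infty(Y)$. For small $\alpha > 0$ put
\[
  d_\alpha(\omega) = \dist\big( y_*(\omega) + \alpha h(\omega), \, G(x_* + \alpha u, \omega) \big).
\]
The second assumption, used at $y = y_*(\omega)$, gives $d_\alpha \le \alpha(|h| + \kappa r |u|)$. By (F1), $d_\alpha$ is measurable, and there is a measurable $y_\alpha(\omega) \in G(x_* + \alpha u, \omega)$ with $|y_\alpha - y_* - \alpha h| \le d_\alpha + \alpha^2$. Then $y_\alpha \to y_*$ in $L^p$, and $|y_\alpha| \le R$ for small $\alpha$. Local optimality and \eqref{eq:Lip} yield
\[
  0 \le \I(x_* + \alpha u, y_* + \alpha h) - \I(x_*, y_*) + \E[L (d_\alpha + \alpha^2)].
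\]
Let $I(\omega)$ be the set of constraints active at $(x_*, y_*(\omega))$, and let $\sigma_i$ be the support function of $\underline{\partial}_i + w_i$. Then $\sigma_0$ majorises the directional derivative of $f$, and $\sigma_i$ majorises that of $g_i$. By the error bound,
\[
  \limsup_{\alpha \to +0} d_\alpha/\alpha \le \kappa \max\{ 0, \sigma_i(u,h) \mid i \in I(\omega) \}.
\]
The functions $L d_\alpha/\alpha$ have the integrable majorant $L(|h| + \kappa r|u|)$. Dividing by $\alpha$ and using Fatou's lemma, we obtain
\begin{equation} \label{eq:primal}
  \E[\sigma(u, h(\cdot), \cdot)] \ge 0, \qquad \sigma = \sigma_0 + \kappa L \max\{ 0, \sigma_i \mid i \in I(\omega) \},
\end{equation}
where the expectation may equal $+\infty$.

Put $m(\omega) = 1 + \sup_{|h| \le 1} \sigma(0,h,\omega)$. Since $Lr \in L^1$, the function $(u,k) \mapsto \sigma(u, k/m(\omega), \omega)$ is the support function of a measurable $\infty$-bounded multifunction $D$. By \eqref{eq:primal}, its expectation is nonnegative on the convex set $(A - x_*) \times L^\infty(Y)$. By the separation theorem, this expectation has a linear minorant that is nonnegative on the same set. By Lemma~\ref{lem:selections} with $p = +\infty$, the minorant is generated by a measurable selection $(\zeta, v)$ of $D$. Taking $u = 0$ gives $v = 0$ a.s. Taking $k = 0$ gives $\E[\langle \zeta, u \rangle] \ge 0$ on $A - x_*$.

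Thus $\langle \zeta(\omega), u \rangle \le \sigma(u,h,\omega)$ for all $(u,h) \in U \times Y$, that is,
\[
  (\zeta, 0) \in \underline{\partial}_0 + w_0 + \kappa L \co\Big( \{0\} \cup \bigcup_{i \in I(\omega)} (\underline{\partial}_i + w_i) \Big).
\]
So for a.e.\ $\omega$ there is $\lambda \in \R^\ell_+$ with $\sum_i \lambda_i \le \kappa L(\omega)$, with $\lambda_i = 0$ for $i \notin I(\omega)$, and with $\langle \zeta, u \rangle \le (\sigma_0 + \sum_i \lambda_i \sigma_i)(u,h)$ for all $(u,h)$. The last condition is equivalent to the required inclusion, and it suffices to test it on a countable dense set. By (F1), $\lambda$ can be chosen measurable.
\end{proof}

The theorem requires neither a global solution nor bounded sublevel sets. It differs from \cite[Thrm.~4]{D} in two further respects: the multipliers lie in $L^{p'}$ instead of $L^\infty$, and $r$ must lie in $L^p$ instead of $L^1$. Both changes are unavoidable.

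\begin{example}
Let $1 < p < +\infty$, $U = Y = \R$, $A = [-1,1]$, $\ell = 1$, and let $\theta$ be a positive random variable.

(i)~Take $f = |y|^p - \theta y$ and $g_1 = y$, with $\theta \in L^{p'}$. The point $(0,0)$ is a global solution, and the only multiplier is $\lambda_1 = \theta$. So every positive function in $L^{p'}$ occurs as a unique multiplier.

(ii)~Take $f = |y|^p - x$ and $g_1 = \theta x - y$, with $\theta \in L^1 \setminus L^p$. All feasible points have $x \le 0$, so $(0,0)$ is a global solution. The inclusion in the theorem forces $\lambda_1 = 0$ and $\zeta = -1$, which violates the condition on $\zeta$. So no multipliers exist.

In both cases the data are smooth and satisfy the growth conditions of \cite{D}, the objective is coercive on $A \times L^p$, and $|\partial g_1/\partial y| = 1$. All assumptions of \cite[Thrms.~3 and~4]{D} therefore hold. In (i) with unbounded $\theta$, the penalty function $\I + c \, \E[\max\{0, g_1\}]$ takes negative values for every $c$, so it is not exact. Hence those two theorems, as stated in the arXiv version, fail for $p > 1$. The proof of the first one assigns the $L^p$ norm $P(E)$ to a unit vector field supported on a set $E$, whereas this norm is $P(E)^{1/p}$. Theorem~1 of \cite{D} is not affected.
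\end{example}

\section{Conclusions}

We obtained a necessary and sufficient condition for the codifferentiability of the expectation of an arbitrary measurable integrand, together with the exact least radius of a normalised quasidifferential. Without a first stage variable the condition is pointwise: the least radii of the weak derivative must belong to $L^{p'}$. With a first stage variable it is the finiteness of the values of two auxiliary two-stage problems, and Example~\ref{ex:firststage} shows that pointwise codifferentiability is then no longer necessary.

For directionally differentiable integrands, the pointwise conditions characterise the codifferentiability of the extension of the functional to bounded random first stage decisions. On atomless spaces the growth condition of \cite{D} is exactly what is needed for this property to hold everywhere, and no regularity of the codifferential mapping is required. Finally, we derived optimality conditions for nonsmooth two-stage problems, in which the integrability of the multipliers cannot be improved.

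\begin{thebibliography}{99}

\bibitem{Atenas}
F.~Atenas, A.~Jofr\'e, P.~P\'erez-Aros, and D.~Torregrosa-Bel\'en.
Lower- and upper-$C^2$ integrands: a structured class of functions for stochastic nonconvex optimization.
arXiv:2610.37629, 2026.

\bibitem{Bogachev}
V.~I. Bogachev. {\em Measure Theory. Volume I}. Springer, Berlin, 2007.

\bibitem{CV}
C.~Castaing and M.~Valadier. {\em Convex Analysis and Measurable Multifunctions}. Springer, Berlin, 1977.

\bibitem{DemyanovRubinov}
V.~F. Demyanov and A.~M. Rubinov. {\em Constructive Nonsmooth Analysis}. Peter Lang, Frankfurt am Main, 1995.

\bibitem{D14}
M.~V. Dolgopolik. Nonsmooth problems of calculus of variations via codifferentiation.
{\em ESAIM: Control Optim. Calc. Var.}, 20:1153--1180, 2014.

\bibitem{D}
M.~V. Dolgopolik. Codifferentials and quasidifferentials of the expectation of nonsmooth random integrands and two-stage stochastic programming.
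arXiv:2102.06677, 2021.

\bibitem{D21}
M.~V. Dolgopolik. Constrained nonsmooth problems of the calculus of variations.
{\em ESAIM: Control Optim. Calc. Var.}, 27, 2021. Numbering follows arXiv:2004.14061.

\bibitem{Evgeniev}
P.~Evgeniev. Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces.
arXiv:2612.11621, 2026.

\bibitem{GinerPenot}
E.~Giner and J.-P. Penot. Subdifferentiation of integral functionals.
{\em Math. Program.}, 168:401--431, 2018.

\bibitem{GK}
J.~Grzybowski and R.~Kolassa. Maximal pairs of convex sets and Zalgaller's minimal representation of dc-functions.
{\em Optimization}, 2022.

\bibitem{Hiai}
F.~Hiai. Representation of additive functionals on vector-valued normed K\"othe spaces.
{\em Kodai Math. J.}, 2:300--313, 1979.

\bibitem{IoffeLevin}
A.~D. Ioffe and V.~L. Levin. Subdifferentials of convex functions.
{\em Trans. Moscow Math. Soc.}, 26:1--72, 1972.

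\bibitem{KKV}
N.~Kalton, S.~V. Konyagin, and L.~Vesel\'y. Delta-semidefinite and delta-convex quadratic forms in Banach spaces.
{\em Positivity}, 12:221--240, 2008. arXiv:math/0605549.

\bibitem{Krasnoselskii}
M.~A. Krasnosel'skii. {\em Topological Methods in the Theory of Nonlinear Integral Equations}. Pergamon Press, Oxford, 1964.

\bibitem{Lin}
S.~Lin, M.~Huang, Z.~Xia, and D.~Li. Quasidifferentiabilities of the expectation functions of random quasidifferentiable functions.
{\em Optimization}, 2020. DOI: 10.1080/02331934.2020.1818235.

\bibitem{MordukhovichPerezAros}
B.~S. Mordukhovich and P.~P\'erez-Aros. Generalized sequential differential calculus for expected-integral functionals.
arXiv:2009.12492, 2020.

\bibitem{NPR}
M.~Nouiehed, J.-S. Pang, and M.~Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics.
{\em Math. Program.}, 174:195--222, 2019.

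\bibitem{SDR}
A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. {\em Lectures on Stochastic Programming: Modeling and Theory}. SIAM, Philadelphia, 2014.

\bibitem{Strassen}
V.~Strassen. The existence of probability measures with given marginals.
{\em Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{VZ}
L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek. Delta-convex mappings between Banach spaces and applications.
{\em Dissertationes Math.}, 289:1--52, 1989.

\end{thebibliography}

\end{document}
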